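# Diversity of Answers to Conjunctive Queries via Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diversity problem asks for $k$ distinct answers to a query whose pairwise Hamming distances, combined by a fixed polynomial-time aggregator, reach a given threshold. Merkl, Pichler and Skritek proved that, for acyclic conjunctive queries, this problem is in XP in combined complexity with parameter $k$. We give a short, self-contained proof. The attainable distance vectors are the exponents of one polynomial, each value of this polynomial is an ordinary weighted count over an acyclic join, and interpolation does the rest. Up to factors polynomial in the query size, $k$ and the logarithm of the database size, the running time is the square root of the original bound. For monotone aggregators, a second short argument reduces the answers to a fixed first-order query of arity $m$ to a kernel of at most $k^m$ tuples.

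## 1. Introduction

A query may have far more answers than anyone can inspect, and a few answers that differ substantially are then more useful than the full list. Such selection problems have been studied in constraint satisfaction [HHOW05] and in parameterized complexity [BFJ+22]. For database queries, Merkl, Pichler and Skritek [MPS25] analyzed the following version. Fix a query class $\mathcal Q$ and a polynomial-time computable aggregator $f$, and let $\Delta$ denote the Hamming distance.

> **Diverse-$\mathcal Q$**
>
> *Input:* A query $Q\in\mathcal Q$, a database $I$, a number $k\ge1$ and a threshold $d$.
>
> *Question:* Does $Q$ have $k$ distinct answers $\gamma_1,\dots,\gamma_k$ over $I$ with $f\big((\Delta(\gamma_i,\gamma_j))_{i<j}\big)\ge d$?

Throughout, $m$ is the number of free variables of $Q$, $N$ is the number of tuples in the largest relation of $I$, and $K=\binom k2$. The main algorithmic result of that paper [MPS25, Theorem 3.2] is that, for acyclic conjunctive queries (ACQs) and every such $f$, the problem can be decided in time

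$$O\big(N^{2k}\,(m+1)^{2K}\,\mathit{poly}(|Q|,k)\big).\tag{1}$$

Their proof, the only one we are aware of, adds distance vectors to the tables of Yannakakis' algorithm [Yan81]. It associates a set of extensions with each table entry and merges tables with a correction for variables counted twice. It then verifies the merge by two inclusions and runs an induction over partially processed subtrees. Subsequent work has turned to other diversity measures [AMPR24, AMPR25].

We keep their idea of working with $k$-tuples of rows, but take the distances out of the tables. Each row carries a single number, and the only computation on the join tree is a weighted count, whose correctness is the distributive law. No extension sets, correction terms or subtree invariants are needed. In exchange, we invert a Vandermonde matrix.

The tools are classical. Counting over acyclic joins is treated in [PS13], its weighted version in [DM14], and the general principle in [AM00]. Interpolation is a standard way to count or find solutions of an exact weight [Val79, BP87], and Lokshtanov and Nederlof [LN10] use evaluations of polynomials to replace dynamic programming tables. The closest use of polynomials for diversity that we know is by Eiben, Koana and Wahlström [EKW24]. They introduce variables for each pair of solutions and then sieve, in time exponential in the sum of the required distances. Our contribution is to observe that counting and interpolation suffice for the whole of (1).

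**Summary of results.** The notation $O^*$ hides factors polynomial in $|Q|$, $k$ and $\log N$.

- For every polynomial-time aggregator, Diverse-ACQ can be solved in time $O^*(N^k(m+1)^K)$, including the computation of a witness. This implies (1).
- The same argument gives FPT query complexity for ACQs with the sum aggregator. It also gives XP-membership for conjunctive queries with negation of bounded treewidth. These memberships are Theorems 3.9 and 5.2 of [MPS25].
- For monotone aggregators and a fixed first-order query, a separate argument gives a kernel of at most $k^m$ tuples. The kernel of [MPS25, Theorem 3.12] has up to $m!^2k^m$ tuples.

**Structure.** Section 2 fixes notation and recalls interpolation. Section 3.1.1 proves the main theorem. The remainder of Section 3 treats the sum aggregator and the kernel, Section 4 treats negation, and Section 5 concludes.

## 2. Preliminaries

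*Basics.* A conjunctive query has the form $Q(X)=\exists Y\,(A_1\wedge\dots\wedge A_\ell)$. The atom $A_t$ has variable set $Z_t$, and $Z_1\cup\dots\cup Z_\ell=X\cup Y$.

A *table* over $Z$ is a finite set of mappings defined on $Z$, called *rows*. The *join* of tables $T_1,\dots,T_\ell$ over $Z_1,\dots,Z_\ell$ consists of all mappings $h$ on $\bigcup_tZ_t$ with $h|_{Z_t}\in T_t$ for every $t$. Let $A_t(I)$ be the table of assignments satisfying $A_t$ in $I$. It has at most $N$ rows. We write $H$ for the join of $A_1(I),\dots,A_\ell(I)$, so the set of answers is $Q(I)=\{h|_X:h\in H\}$.

We write $\alpha\cong\beta$ if two mappings agree on their common variables. The number of variables in $U$ on which they differ is $\Delta_U(\alpha,\beta)$. We assume $N\ge1$ and use the convention $0^0=1$.

*Acyclicity.* A *join tree* for $Z_1,\dots,Z_\ell$ is a tree on $\{1,\dots,\ell\}$ in which, for each variable $x$, the nodes $t$ with $x\in Z_t$ form a connected set. A query is *acyclic* if it has a join tree. In that case one can be found in polynomial time [Gra79, YO79].

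*Complexity.* A problem with parameter $k$ is in XP if instances of size $s$ can be solved in time $O(s^{g(k)})$, and in FPT if they can be solved in time $g(k)s^{O(1)}$, for some computable $g$. Data complexity fixes the query, query complexity fixes the database, and combined complexity fixes neither.

As in the analysis behind (1), domain elements are compared at unit cost, and a test $f(e)\ge d$ takes time polynomial in $m$ and $k$. Arithmetic is charged by bit length.

*Interpolation.* Let $P$ be an integer polynomial in $q$ variables, of degree at most $r$ in each. Suppose its values on $\{0,\dots,r\}^q$ are given and have at most $b$ bits. Then its coefficients can be computed in time $(r+1)^q\,\mathit{poly}(q,r,b)$.

Indeed, the array of values is obtained from the array of coefficients by applying the invertible Vandermonde matrix $V=(a^e)_{0\le a,e\le r}$ along each of the $q$ axes. So we apply $V^{-1}=\operatorname{adj}(V)/\det V$ along each axis. One axis costs $O((r+1)^{q+1})$ arithmetic operations and lengthens the numbers by at most $\mathit{poly}(r)$ bits.

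## 3. Diversity of Conjunctive Queries

### 3.1. Combined and Query Complexity

#### 3.1.1. Interpolation Algorithm

Introduce an indeterminate $z_{ij}$ for each pair $1\le i<j\le k$, and define

$$P(z)=\sum_{(h_1,\dots,h_k)\in H^k}\ \prod_{i<j}z_{ij}^{\,\Delta_X(h_i,h_j)}.\tag{2}$$

This is a $k$-fold analogue of the distance enumerator of a code. The coefficient of $z^e=\prod_{i<j}z_{ij}^{e_{ij}}$ counts the tuples in $H^k$ with distance vector $e$. Although $H$ may be exponentially large, $P$ has degree at most $m$ in each variable.

**Algorithm 3.1.** On input $Q,I,k,d$:

- **Evaluation:** Compute $P(c)$ for every $c\in\{0,\dots,m\}^K$.
- **Interpolation:** Recover the coefficients of $P$.
- **Test:** Accept if and only if some monomial $z^e$ with nonzero coefficient satisfies $f(e)\ge d$ and $e_{ij}\ge1$ for all $i<j$.

**Theorem 3.2.** *For every polynomial-time computable aggregator, Algorithm 3.1 decides Diverse-ACQ in time $O^*(N^k(m+1)^K)$. In particular, the bound (1) holds, and Diverse-ACQ is in XP in combined complexity with parameter $k$.*

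Only the evaluation step needs explanation. We first recall, with proof, the standard weighted count over an acyclic join (cf. [AM00, DM14]).

**Lemma 3.3.** *Let $T_1,\dots,T_\ell$ be tables over $Z_1,\dots,Z_\ell$, given with a join tree, and let $J$ be their join. Suppose each table has at most $M$ rows, each row has length at most $a$, and each $\alpha\in T_t$ has a weight $w_t(\alpha)\in\mathbb N$ of at most $b$ bits. Then*

$$W=\sum_{h\in J}\ \prod_{t=1}^{\ell}w_t(h|_{Z_t})$$

*can be computed in time $M\cdot\mathit{poly}(\ell,a,b,\log M)$.*

*Proof.* If there is only one table, add up its weights. Otherwise, take a leaf $s$ with neighbor $p$. Multiply the weight of each $\alpha\in T_p$ by

$$\sum_{\beta\in T_s,\ \beta\cong\alpha}w_s(\beta),\tag{3}$$

delete $s$, and repeat on the remaining join tree.

Every variable that $s$ shares with another node lies in $Z_p$. Hence, for $h$ in the join of the remaining tables, the extensions of $h$ in $J$ are exactly the mappings $h\cup\beta$ with $\beta\in T_s$ and $\beta\cong h|_{Z_p}$. By distributivity, the step leaves $W$ unchanged.

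To obtain the sums (3), sort $T_s$ by $Z_s\cap Z_p$, add up each group, and look up each $\alpha$ by binary search. This takes $O(M\log(2M))$ row comparisons and $O(M)$ arithmetic operations. If $B_p$ and $B_s$ bound the old weights at $p$ and $s$, then $MB_pB_s$ bounds the new weights at $p$. Thus no number ever exceeds $(2^bM)^\ell$. ∎

*Proof of Theorem 3.2.* The answers are the restrictions to $X$ of the members of $H$, and two answers are distinct exactly when their distance is positive. So the test is correct by (2).

To evaluate $P$, regard a $k$-tuple of mappings into $\mathit{dom}(I)$ as one mapping into $\mathit{dom}(I)^k$. Then $T_t=A_t(I)^k$ is a table over $Z_t$ with at most $N^k$ rows. These tables have the same join tree as $Q$, and their join is $H^k$.

Assign each free variable to one atom containing it. This partitions $X$ into sets $X_t\subseteq Z_t$. For a point $c\in\mathbb N^K$, put

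$$w_t(\alpha_1,\dots,\alpha_k)=\prod_{i<j}c_{ij}^{\,\Delta_{X_t}(\alpha_i,\alpha_j)}.$$

Since $\Delta_X=\sum_t\Delta_{X_t}$, the weighted count $W$ is exactly $P(c)$. If the entries of $c$ have $\mathit{poly}(m,k)$ bits, then so do the weights, and Lemma 3.3 computes $P(c)$ in time $O^*(N^k)$.

There are $(m+1)^K$ evaluation points, and each value has $O^*(1)$ bits. Interpolation and the test therefore take a further $O^*((m+1)^K)$ time. This proves the stated bound. It implies (1) because every fixed power of $\log N$ is $O(N)$ and $k+1\le2k$. ∎

A witness can be found within the same $O^*$ bound. Fix a vector $e$ that passes the test. If the tables $T_t$ are replaced by subsets, the computation above still counts the tuples of their join that have distance vector $e$. Split any table with more than one row into halves. The two resulting counts add up to the previous one, so we can keep a half whose count is positive. After at most $\ell\lceil k\log_2N\rceil$ rounds, every table has one row. The union of these rows, restricted to $X$, gives the required $k$ answers.

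**Example 3.4.** Let $k=2$ and $Q(x_1,x_2,x_3)=R(x_1,x_2)\wedge S(x_2,x_3)$, with $R^I=\{00,10,11\}$ and $S^I=\{00,11\}$. Assign $x_1,x_2$ to $R$ and $x_3$ to $S$. Deleting $S$ multiplies the weight of a pair of $R$-rows by $1$ if they agree on $x_2$, and by $c$ otherwise.

For $c=0,1,2,3$, the totals are $3,9,31,81$. Interpolation gives $P(z)=3+2z+2z^2+2z^3$. Indeed, the answers $000$, $100$ and $111$ realize each of the distances $1$, $2$ and $3$ by two ordered pairs. ◊

#### 3.1.2. Fewer Evaluations for the Sum

If the aggregator is the sum, interpolation in one variable suffices. Distinctness is then enforced by inclusion–exclusion.

**Corollary 3.5.** *For the sum aggregator, Diverse-ACQ can be decided in time $O^*(N^k2^K)$. Hence it is in FPT in query complexity with parameter $k$.*

*Proof.* For a set $E$ of pairs $i<j$, obtain $P_E(u)$ from $P$ by setting $z_{ij}=0$ for the pairs in $E$ and $z_{ij}=u$ for the others. Then

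$$\sum_E(-1)^{|E|}P_E(u)=\sum_{(h_1,\dots,h_k)\in H^k}\ \prod_{i<j}\big(u^{\Delta_X(h_i,h_j)}-0^{\Delta_X(h_i,h_j)}\big).$$

A product on the right vanishes if two of the answers coincide. Otherwise it equals $u$ raised to the sum of their distances. So we accept exactly when this polynomial has a nonzero term of degree at least $d$. Its degree is at most $mK$, so it can be interpolated from $2^K(mK+1)$ evaluations of $P$, each taking time $O^*(N^k)$. ∎

### 3.2. Data Complexity

Now let $Q$ be a fixed first-order query, so that $Q(I)$ can be computed in polynomial time [Var82]. Let $f$ be *monotone*, that is, nondecreasing in every argument. We seek a small set of answers into which any $k$ answers can be moved without decreasing a distance.

Such a set is obtained in [MPS25] by a sequence of $m$ reduction rules. Kumabe [Kum24] constructs similar sets, called max-distance sparsifiers, using sunflowers. We instead take a basis of a vector space. This is the linear-algebra method for representative families [Lov77, Alo85, Mar09], used here with low-degree polynomials as in [JP19].

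Identify $\mathit{dom}(I)$ with $\{1,\dots,n\}$. To each answer $\gamma$, associate the vector of monomials

$$v(\gamma)=\Big(\prod_{x\in X}\gamma(x)^{e_x}\Big)_{e\in\{0,\dots,k-1\}^X}\in\mathbb Q^{k^m}.$$

Choose $S\subseteq Q(I)$ such that $(v(\gamma))_{\gamma\in S}$ is a basis of the span of all these vectors. Then $|S|\le k^m$.

**Lemma 3.6.** *For all $\gamma_1,\dots,\gamma_k\in Q(I)$ and every $i$, some $\gamma\in S$ satisfies $\Delta(\gamma,\gamma_j)\ge\Delta(\gamma_i,\gamma_j)$ for all $j\ne i$.*

*Proof.* Consider the polynomial

$$g\big((\xi_x)_{x\in X}\big)=\prod_{j\ne i}\ \ \prod_{x:\ \gamma_i(x)\ne\gamma_j(x)}\big(\xi_x-\gamma_j(x)\big).$$

It has degree at most $k-1$ in each variable, so $g(\gamma)$ is a linear function of $v(\gamma)$. Since $g(\gamma_i)\ne0$, there is a $\gamma\in S$ with $g(\gamma)\ne0$. This $\gamma$ differs from each $\gamma_j$ wherever $\gamma_i$ does. ∎

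**Theorem 3.7.** *Fix a monotone polynomial-time aggregator and a first-order query $Q$ of arity $m$. In polynomial time one can compute a set of at most $k^m$ answers that contains a solution of the diversity problem whenever $Q(I)$ does. Hence the problem is in FPT in data complexity with parameter $k$.*

*Proof.* If $|Q(I)|\le k^m$, return $Q(I)$. Otherwise, both $k$ and $k^m$ are smaller than $|Q(I)|$. The matrix with rows $v(\gamma)$, whose entries are at most $n^{mk}$, then has polynomial bit size. Gaussian elimination finds $S$ in polynomial time [Edm67].

Given a solution $\gamma_1,\dots,\gamma_k$, use Lemma 3.6 to replace its members by members of $S$, one after another. No distance decreases, so the answers stay distinct and the value of $f$ does not decrease. It therefore suffices to try the at most $k^{mk}$ tuples in $S^k$. ∎

## 4. Diversity of Conjunctive Queries with Negation

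We now allow negated atoms. A *tree decomposition* of such a query is a family of variable sets, called bags, together with a join tree for them, such that the variables of each literal lie in some bag. The query has *treewidth* at most $\omega$ if there is a tree decomposition whose bags have at most $\omega+1$ elements. This case needs no second algorithm.

**Corollary 4.1.** *Fix $\omega$ and a polynomial-time aggregator. For conjunctive queries with negation of treewidth at most $\omega$, the diversity problem is in XP in combined complexity with parameter $k$. If $\mathit{dom}(I)=\{1,\dots,n\}$, the running time is $n^{k(\omega+1)}(m+1)^K\,\mathit{poly}(|Q|,k,\log n)$, plus one scan of the database per literal.*

*Proof.* A tree decomposition with bags of size at most $\omega+1$ can be computed in time polynomial in $|Q|$ [Bod96]. For each literal, one scan of the database determines which of the at most $n^{\omega+1}$ assignments to its variables satisfy it.

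Create one new atom per bag. Its table consists of the assignments to the bag that satisfy all literals whose variables lie in that bag. The join of these tables is exactly the set of assignments satisfying all literals. With the same free variables, the new atoms thus form an ACQ with the same answers, over relations with at most $n^{\omega+1}$ tuples. Apply Theorem 3.2. ∎

## 5. Conclusion and Future Work

We have derived the XP theorem of Merkl, Pichler and Skritek from weighted counting and interpolation. The proof covers all polynomial-time aggregators, unbounded arities and existential variables, and it gives a smaller running time. Their kernel for monotone aggregators follows, with a smaller bound, from the choice of a basis.

We have not revisited their hardness results or their polynomial-time result for the sum with duplicates allowed. Nor do we settle their question about the parameterized query complexity of Diverse-ACQ for general aggregators. Over a fixed database, each value of $P$ used above is computable in FPT time, so the obstacle in our approach is the number of evaluation points. It would be interesting to know which aggregators other than the sum need only $g(k)\,\mathit{poly}(m)$ evaluations.

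## References

[Alo85] N. Alon. An extremal problem for sets with applications to graph theory. *J. Combin. Theory Ser. A* 40, 1985.

[AM00] S. M. Aji and R. J. McEliece. The generalized distributive law. *IEEE Trans. Inf. Theory* 46, 2000.

[AMPR24] M. Arenas, T. C. Merkl, R. Pichler and C. Riveros. Towards tractability of the diversity of query answers: ultrametrics to the rescue. *Proc. ACM Manag. Data* 2(5), 2024.

[AMPR25] M. Arenas, T. C. Merkl, R. Pichler and C. Riveros. Query answering under volume-based diversity functions. *Proc. ACM Manag. Data* 3(5), 2025.

[BFJ+22] J. Baste, M. R. Fellows, L. Jaffke, T. Masařík, M. de Oliveira Oliveira, G. Philip and F. A. Rosamond. Diversity of solutions: an exploration through the lens of fixed-parameter tractability theory. *Artif. Intell.* 303, 2022.

[Bod96] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25, 1996.

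[BP87] F. Barahona and W. R. Pulleyblank. Exact arborescences, matchings and cycles. *Discrete Appl. Math.* 16, 1987.

[DM14] A. Durand and S. Mengel. The complexity of weighted counting for acyclic conjunctive queries. *J. Comput. Syst. Sci.* 80, 2014.

[Edm67] J. Edmonds. Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards* 71B, 1967.

[EKW24] E. Eiben, T. Koana and M. Wahlström. Determinantal sieving. *SODA*, 2024. arXiv:2304.02091.

[Gra79] M. H. Graham. On the universal relation. Technical report, University of Toronto, 1979.

[HHOW05] E. Hebrard, B. Hnich, B. O'Sullivan and T. Walsh. Finding diverse and similar solutions in constraint programming. *AAAI*, 2005.

[JP19] B. M. P. Jansen and A. Pieterse. Optimal sparsification for some binary CSPs using low-degree polynomials. *ACM Trans. Comput. Theory* 11, 2019.

[Kum24] S. Kumabe. Max-distance sparsification for diversification and clustering. arXiv:2411.02845, 2024.

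[LN10] D. Lokshtanov and J. Nederlof. Saving space by algebraization. *STOC*, 2010.

[Lov77] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, Academic Press, 1977.

[Mar09] D. Marx. A parameterized view on matroid optimization problems. *Theor. Comput. Sci.* 410, 2009.

[MPS25] T. C. Merkl, R. Pichler and S. Skritek. Diversity of answers to conjunctive queries. *Log. Methods Comput. Sci.* 21(1), 9:1–9:35, 2025. Conference version at ICDT 2023. arXiv:2301.08848.

[PS13] R. Pichler and S. Skritek. Tractable counting of the answers to conjunctive queries. *J. Comput. Syst. Sci.* 79, 2013.

[Val79] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8, 1979.

[Var82] M. Y. Vardi. The complexity of relational query languages. *STOC*, 1982.

[Yan81] M. Yannakakis. Algorithms for acyclic database schemes. *VLDB*, 1981.

[YO79] C. T. Yu and M. Z. Özsoyoğlu. An algorithm for tree-query membership of a distributed query. *COMPSAC*, 1979.
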